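# Does the No-Misspecification Theorem Need Boundary Limits? A One-Identity Proof for Reflected Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

This note concerns score parametrization for reflected diffusion on a box. Wang and Kanamori proved that every regular score obeying the no-flux condition is a known term plus a continuous field multiplied by face-vanishing factors. Their proof divides by these factors, takes a limit at each face, and then needs the pieces to fit together continuously. I prove the theorem under the same hypotheses by integrating one chain-rule identity, with no division, boundary limit, or case distinction. The identity gives the free field by a single integral, valid on the whole closed box. It also yields regularity in space and time and a representation under Sobolev boundary conditions.

## 1 Introduction

A generative model for bounded data, such as images or proportions, must keep its samples in a prescribed set. Reflected diffusion does this by turning the noising process back at the wall (Lou and Ermon 2023; Fishman et al. 2023). The wall also constrains the score. Since no mass escapes, one linear combination of the score components is known at each boundary point.

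Wang and Kanamori (2026), abbreviated WK below, build this value into the network. On $[-1,1]^d$ they multiply the $i$th output of a free field by $1-x_i^2$ and add a known term. The design is justified only if the true score has this form. That is the content of their *no-misspecification theorem* (WK, Proposition S1), the result reproved here.

The issue is to show that a $C^1$ function vanishing on two opposite faces equals $1-x_i^2$ times a function that is continuous in all variables. WK define the second function as a quotient, which is $0/0$ on both faces, and their proof is spent removing this singularity.

The singularity need not be introduced. Split a coordinate $z$ into two points that travel to $+1$ and $-1$ in unit time. Their speeds are $1-z$ and $1+z$. Weight each point by the speed of the other. For both points, weight times speed is $1-z^2$, so the required factor comes out of the chain rule.

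**Contributions.** Theorem 1 gives WK's theorem at full strength, with an explicit free field and a one-paragraph proof (Appendix A.2). Section 3.4 draws further conclusions from the same method. For completeness, I also prove WK's companion statements on score matching and on the error floor. Theorem 1 uses neither of them.

**Related work.** The theorem and the parametrization are due to WK, and theirs is the only earlier proof I know. Cont (2026a,b) also derives the no-flux condition on the score for scalar diffusion, and expresses it as tangency of the probability-flow velocity. For boundary-enforcing networks in elliptic problems, Tepakbong et al. (2026, Proposition 2.8) prove that a similar quotient is regular. They assume a smooth domain and more derivatives, so their result does not cover $C^1$ fields on a box.

The calculus used here is classical. Integrating a derivative along a segment to extract a linear factor is the idea of Hadamard's lemma. The weighted version below is a first-order, two-node form of the Kowalewski–Ciarlet–Wagschal multipoint Taylor formula (see Waldron 1998). Up to sign, the resulting field is a second divided difference (de Boor 2005). My contribution is to use this device in place of WK's limit argument. None of these results is assumed.

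## 2 Preliminaries and Problem Statement

The setting and notation are those of WK.

### 2.1 Reflected diffusion and its score

Let $G\subset\mathbb R^d$ be a closed hyperrectangle or the closure of a bounded $C^2$ domain, with outward unit normal $n$. On a hyperrectangle, boundary conditions are imposed on the relative interior of each face.

The forward process has drift $b$, diffusion tensor $A$, density $\rho$, and score $s^\star=\nabla\log\rho$, taken to be zero where $\rho=0$. All of these depend on a time $t\in[t_{\min},T]$, which is usually suppressed. Define the effective drift, its normal component, and the probability flux by

$$
b^{\rm eff}=b-\nabla\!\cdot\!A,\qquad \beta_A=n^\top b^{\rm eff},\qquad J=\rho\, b^{\rm eff}-A\nabla\rho .
$$

The error of a candidate field $s$ is

$$
\mathcal D_A(s,s^\star)=\mathbb E\big[(s-s^\star)^\top A(s-s^\star)\big],
$$

where $t$ is drawn from a fixed distribution and then $X_t\sim\rho_t$.

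### 2.2 Problem statement

A field $s$ is *flux-compatible* if $n^\top As=\beta_A$ on $\partial G$. On $G=[-1,1]^d$, the task is to write each regular flux-compatible field as

$$
s=A^{-1}\big[b^{\rm eff}+Mh\big],\qquad M(x)=\operatorname{diag}(1-x_1^2,\dots,1-x_d^2),
$$

with $h$ continuous on all of $G$, including edges and corners.

## 3 Representing Flux-Compatible Scores

This section first recalls why the true score is compatible, then states the representation and its extensions.

### 3.1 The residual field

Associate with $s$ the residual

$$
u=As-b^{\rm eff}.
$$

Compatibility says that $n^\top u=0$. On $[-1,1]^d$ the normals are $\pm e_i$, so for continuous $u$ it is equivalent to

$$
u_i(\pm1,x_{-i})=0\quad\text{for all } i \text{ and all } x_{-i}\in[-1,1]^{d-1}. \tag{1}
$$

Here $(y,x_{-i})$ denotes $x$ with its $i$th coordinate replaced by $y$. The desired representation is $u=Mh$.

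### 3.2 No flux makes the true score compatible

**Assumption 1.** At each time, $\rho\in C^1(G)$, and $A\in C^1(G)$ is symmetric and uniformly elliptic. On $\partial G$, $\rho>0$ and $n^\top J=0$. The divergence theorem applies to the fields considered, and the expectations below are finite.

**Proposition 1 (Conormal trace and score matching; WK, Propositions 1–2).** *Under Assumption 1, $s^\star$ is flux-compatible, and every flux-compatible $s$ satisfies*

$$
\boxed{\ \mathcal D_A(s,s^\star)=\mathbb E\big[s^\top As+2\nabla\!\cdot\!(As)\big]+C\ }
$$

*with $C$ independent of $s$.*

(Proof in Appendix A.1.) Training over compatible fields therefore needs no boundary term. It remains to parametrize them.

### 3.3 Exact representation on the box

**Theorem 1 (No misspecification; WK, Propositions S1 and 3).** *Let $G=[-1,1]^d$ and fix $t$. Let $s,b^{\rm eff}\in C^1(G;\mathbb R^d)$, and let $A\in C^1(G)$ be uniformly elliptic. Then $s$ is flux-compatible if and only if*

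$$
\boxed{\ s=A^{-1}\big[b^{\rm eff}+Mh\big]\quad\text{for a continuous } h:G\to\mathbb R^d.\ }
$$

*In that case $h$ is given, in terms of $u=As-b^{\rm eff}$, by*

$$
h_i(x)=\frac12\int_0^1\Big[(\partial_iu_i)\big((1-r)x_i-r,\;x_{-i}\big)-(\partial_iu_i)\big((1-r)x_i+r,\;x_{-i}\big)\Big]\,dr. \tag{2}
$$

(Proof in Appendix A.2.) The forward implication for $s=s^\star$ is WK's no-misspecification theorem. The converse says that their construction enforces the trace. Formula (2) has no variable denominator, so interior points, faces, and corners are all treated alike.

### 3.4 Regularity, weak-trace, and simplex extensions

**Corollary 1 (Regularity of the free field).** *Let $s$ be compatible, as in Theorem 1. Then*

$$
h_i(\pm1,x_{-i})=\mp\tfrac12\,\partial_iu_i(\pm1,x_{-i}).
$$

*If $u\in C^{k+1}(G)$ with $k\ge0$, then $h\in C^k(G)$, and for $|\alpha|\le k$,*

$$
\|\partial^\alpha h_i\|_\infty\le\frac{\|\partial^\alpha\partial_iu_i\|_\infty}{\alpha_i+1}.
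$$

*If each $\partial_iu_i$ is jointly continuous in $(t,x)$, so is $h$.*

(Proof in Appendix A.3.) The face values are those of WK's Lemma S1. Joint continuity is relevant because one network approximates $h$ at all times.

**Corollary 2 (Weak traces).** *Let $1<p<\infty$, and let $u\in W^{1,p}((-1,1)^d;\mathbb R^d)$ satisfy (1) in the sense of Sobolev traces. Then $u=Mh$ almost everywhere, with $h$ given by (2), and*

$$
\|h_i\|_{L^p}\le\frac p{p-1}\,\|\partial_iu_i\|_{L^p}.
$$

(Proof in Appendix A.4.)

**Simplex extension.** On the probability simplex $\Delta^{K-1}$, WK replace $M$ by $M_\Delta(x)=\operatorname{diag}(x)-xx^\top$. The residual satisfies $\sum_iu_i=0$, and compatibility means that $u_i=0$ wherever $x_i=0$. WK check the range of $M_\Delta$ pointwise, in the interior and on the faces. Integration along segments gives one continuous field on the closed simplex.

**Proposition 2 (Simplex representation).** *Let $K\ge2$, and let $u\in C^1(\Delta^{K-1};\mathbb R^K)$ satisfy these two conditions. Then $u=M_\Delta h$ for a continuous $h:\Delta^{K-1}\to\mathbb R^K$.*

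(Proof in Appendix A.5.) This is the familiar replicator form of a vector field on the simplex (Hofbauer and Sigmund 1998).

### 3.5 The cost of a wrong trace

**Proposition 3 (Error floor; cf. WK, Proposition S3).** *Let Assumption 1 hold on a hyperrectangle $G$. Let $F$ be a face with area $|F|$, and let $S\subset G$ be the slab of depth $\delta_0>0$ over $F$. Suppose that, with constants independent of $t$:*

1. *$a_0I\preceq A\preceq a_1I$, with $a_0>0$;*
2. *$n^\top As-\beta_A\equiv\Delta_F\neq0$ on $F$;*
3. *$\rho\ge\rho_{\min}>0$ on $S$;*
4. *$s-s^\star$ is $L$-Lipschitz on $S$.*

*Put $\delta_\star=\min\{\delta_0,\,|\Delta_F|/(2a_1L)\}$, with $\delta_\star=\delta_0$ if $L=0$. Then*

$$
\boxed{\ \mathcal D_A(s,s^\star)\ \ge\ \frac7{12}\,\rho_{\min}\,a_0\,|F|\,\delta_\star\,\frac{\Delta_F^2}{a_1^2},\ }
$$

*and the constant $7/12$ is best possible.*

(Proof in Appendix A.6.) WK state this bound with the constant $1/4$.

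## 4 Discussion and Scope

**Theory.** Both proofs of Theorem 1 start from the residual and condition (1). After that they differ as follows.

| Step | WK, Lemma S1 | Appendix A.2 |
|---|---|---|
| Definition of $h_i$ | three pieces: a quotient and two face values | one integral |
| Behavior at the faces | a Taylor expansion and a limit at each face | no separate step |
| Continuity on $G$ | the limits must be locally uniform in $x_{-i}$ | the integrand is continuous |

WK attribute the last step to $u_i\in C^1$ without further detail. The claim is correct, but it needs more than the limits they compute. For example, let $d=2$ and $\xi=1-x_1$, and take

$$
u_1=(1-x_1^2)\,g,\qquad g=\frac{\xi x_2}{\xi^2+x_2^2},
$$

with $g=0$ where $\xi=x_2=0$. Then $u_1$ is continuous, vanishes on both faces, and is smooth along each line normal to them. The quotient $g$ tends to zero along every such line as $x_1\to1$. Yet $g=1/2$ whenever $\xi=x_2>0$. This $u_1$ is not $C^1$, so a complete limit proof must use that hypothesis again, to obtain uniformity along the face. The proof in Appendix A.2 needs neither the limits nor this additional estimate.

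**Limitations.** The simplification claimed here is that of Theorem 1. The proofs of Propositions 1 and 3 follow WK's arguments, the latter with a sharper integration. Corollary 2 addresses only the representation part of the weak-trace question that WK leave open. It does not show that a weak reflected solution has a Sobolev residual. General polygons and WK's experiments on reflection masking are outside the scope of this note.

# Supplementary Material

## A Proofs

### A.1 Proof of Proposition 1

On $\partial G$ we have $J=\rho\,(b^{\rm eff}-As^\star)$ and $\rho>0$. Hence $n^\top J=0$ says that $s^\star$ is compatible.

Any zero of $\rho$ is an interior minimum, so $\rho s^\star=\nabla\rho$ throughout $G$. As in Hyvärinen (2005), the product rule gives

$$
\rho\,(s-s^\star)^\top A(s-s^\star)=\rho\big[s^\top As+2\nabla\!\cdot\!(As)\big]+\rho\,s^{\star\top}As^\star-2\nabla\!\cdot\!(\rho As).
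$$

Integrate over $G$ and average over $t$. For compatible $s$, the divergence theorem shows that the last two terms contribute

$$
C=\mathbb E[s^{\star\top}As^\star]-2\,\mathbb E_t\int_{\partial G}\rho\,\beta_A\,dS.\qquad\square
$$

### A.2 Proof of Theorem 1

Assume (1). Fix $x\in G$ and $i$. Write $z=x_i$ and $f=u_i(\,\cdot\,,x_{-i})$, and let $z_r^\pm=(1-r)z\pm r$, which lies in $[-1,1]$ for $0\le r\le1$. By the chain rule,

$$
\frac{d}{dr}\Big[\frac{1+z}2\,f(z_r^+)+\frac{1-z}2\,f(z_r^-)\Big]=\frac{1-z^2}{2}\,\big(f'(z_r^+)-f'(z_r^-)\big). \tag{3}
$$

The square bracket equals $u_i(x)$ at $r=0$ and vanishes at $r=1$ by (1). Integrating (3) therefore gives $u_i(x)=(1-x_i^2)h_i(x)$, with $h_i$ as in (2). The integrand in (2) is continuous on the compact set $[0,1]\times G$, so $h_i$ is continuous on $G$. Thus $As-b^{\rm eff}=Mh$, and $A$ is invertible by ellipticity.

Conversely, $u=Mh$ implies (1), since $1-x_i^2=0$ at $x_i=\pm1$. $\square$

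### A.3 Proof of Corollary 1

Keep the notation of Appendix A.2. At $z=1$, formula (2) reads

$$
h_i=\tfrac12\int_0^1f'(1-2r)\,dr-\tfrac12f'(1)=-\tfrac12f'(1),
$$

because $f(1)=f(-1)=0$. In the same way, $h_i=\tfrac12f'(-1)$ at $z=-1$.

If $u\in C^{k+1}(G)$, we may apply $\partial^\alpha$ under the integral in (2). This replaces $\partial_iu_i$ by $(1-r)^{\alpha_i}\partial^\alpha\partial_iu_i$, and $\int_0^1(1-r)^{\alpha_i}dr=1/(\alpha_i+1)$.

Under the last hypothesis, the integrand in (2) is continuous in $(r,t,x)$ on a compact set. Its integral is then continuous in $(t,x)$. $\square$

### A.4 Proof of Corollary 2

For any $u\in C^1(G;\mathbb R^d)$, compatible or not, integrating (3) gives

$$
u_i(x)=\frac{1+x_i}2\,u_i(1,x_{-i})+\frac{1-x_i}2\,u_i(-1,x_{-i})+(1-x_i^2)\,h_i(x). \tag{4}
$$

For $r<1$, each map $x\mapsto((1-r)x_i\pm r,\;x_{-i})$ sends $G$ injectively into $G$ with Jacobian $1-r$. As in the usual proof of Hardy's inequality, Minkowski's integral inequality applied to (2) yields, for every $u\in W^{1,p}$,

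$$
\|h_i\|_{L^p}\le\|\partial_iu_i\|_{L^p}\int_0^1(1-r)^{-1/p}\,dr=\frac p{p-1}\,\|\partial_iu_i\|_{L^p}.
$$

On a box, $C^1(G)$ is dense in $W^{1,p}$, and restriction to a face extends to a bounded linear map from $W^{1,p}$ to $L^p$ of that face (Evans and Gariepy 1992, §§4.2–4.3). So every term of (4) is a bounded linear map from $W^{1,p}$ to $L^p(G)$, and (4) extends to all of $W^{1,p}$. When the traces vanish, it reads $u_i=(1-x_i^2)h_i$. $\square$

### A.5 Proof of Proposition 2

For each $i$, fix an index $j\ne i$ and put $v=e_i-e_j$. The segment $x-rx_iv$, $0\le r\le1$, stays in the simplex and ends on the face $\{x_i=0\}$, where $u_i$ vanishes. Hence $u_i(x)=x_ih_i(x)$, where

$$
h_i(x)=\int_0^1(\partial_vu_i)(x-rx_iv)\,dr
$$

is continuous. It follows that $x^\top h=\sum_iu_i=0$, and so

$$
M_\Delta h=\operatorname{diag}(x)h-x\,(x^\top h)=u.\qquad\square
$$

### A.6 Proof of Proposition 3

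Fix $t$, and put $w=s-s^\star$ and $m=|\Delta_F|/a_1$. By Proposition 1, $n^\top Aw=\Delta_F$ on $F$, so $\|w\|\ge m$ there. Since $L\delta_\star\le m/2$,

$$
\|w(y-r\delta_\star n)\|\ge m\,(1-r/2)\qquad\text{for } y\in F,\ 0\le r\le1.
$$

Therefore

$$
\int_G\rho\,w^\top Aw\,dx\ \ge\ \rho_{\min}a_0|F|\,\delta_\star m^2\int_0^1(1-r/2)^2\,dr=\frac7{12}\,\rho_{\min}a_0|F|\,\delta_\star m^2 .
$$

Averaging over $t$ proves the bound.

For sharpness, take $G=[-1,1]^d$, $A=I$, $b=0$, $\rho=2^{-d}$, $s=(3+x_1)e_1$, and $F=\{x_1=1\}$. Then $s^\star=0$ and $\Delta_F=4$, and we may take $a_0=a_1=L=1$ and $\delta_0=\delta_\star=2$. Both sides of the bound equal $28/3$. $\square$
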